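# Worst-Case Accuracy of Finite-Memory Violation Costs for Fatigue-Limited Emergency Landing Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-constrained reachability limits off-nominal operation through a budget on an additive violation cost, and remaining fatigue life has been proposed as a guide for choosing that cost. This paper determines how accurately such a budget can enforce a fatigue limit. Damage is measured by rainflow counting with a power law of exponent $p>1$, for a scalar load whose range and rate are at most one. The cost may depend on time, on the load, and on a memory with $N$ modes and deterministic, time-invariant updates. It must serve every landing problem with horizon $T$ and remaining life $F$, where $1\le F\le T$. For each fixed $N$, the best such cost misjudges fatigue life by a worst-case factor of order $(T/F)^{1/N}$. For a fixed factor $\kappa>1$ and large $T/F$, the least number of modes is $(T/F)^{\Theta(\theta(\kappa))}$, where $\theta(\kappa)=(\kappa-1)^{-1/2}$ for $\kappa\le2$ and $\theta(\kappa)=\kappa^{-1/p}$ for $\kappa>2$. The lower bounds allow the cost and the budget to be tuned to $T$ and $F$. The upper bounds come from explicit constructions.

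**Index Terms.** Reachability, soft constraints, emergency landing, flight envelope, fatigue, rainflow counting, lower bounds.

## I. Introduction

An aircraft in an emergency may have to leave its nominal operating region in order to land. Mballo, Ferguson, Jang, Lee, and Tomlin [1] model this by charging a violation cost $\ell(t,x)$ in a degraded region and bounding its integral by a budget. The states from which a landing within budget can be guaranteed form the emergency landing flight envelope. The approach is attractive because the cost is additive, so one extra state accounts for the entire past.

A main motivation in [1] for allowing general costs is structural health. The authors suggest that remaining fatigue life should govern how conservative $\ell$ is, and they leave the design of costs that reflect accumulated damage to future work. Fatigue, however, is caused by load cycles. An increase in load may complete a small cycle or a large one, depending on what happened earlier. An additive cost can tell these cases apart only if it is given some memory. In a grid-based computation, a memory with $N$ modes means keeping $N$ copies of the value function.

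Two questions follow: *(i)* how accurately can a fatigue limit be enforced with a given number of modes, and *(ii)* how many modes does a given accuracy require? We answer both for costs that observe one scalar load and must be valid for all landing problems.

### A. Relevant Literature

Budgeted soft constraints were introduced into Hamilton–Jacobi reachability in [2] and extended to state- and time-dependent costs in [1]. Neither paper bounds the discrepancy between a violation cost and a damage model. We use their definition of the envelope but none of their theorems.

Rychlik [3] related rainflow counts to interval crossings. Brokate, Dreßler, and Krejčí [4] expressed the accumulated damage as the variation of a hysteresis operator. This representation is exact but has an infinite-dimensional memory. The closest work in control replaces it by finitely many relays [5] or by a finite-dimensional Duhem model [6], or runs the rainflow algorithm inside a predictive controller [7]. Tradeoffs between precision and memory are also studied for quantitative runtime monitors [8]. We know of no published result that determines this tradeoff for rainflow damage.

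Several of our tools are borrowed. Exchanging paths that meet in the same mode is the crossing-sequence method [9]. Appendix D combines the replacement of a process by a Markov process with the same marginals [10], an information argument of the kind used for parenthesis matching [11], and Shapley–Folkman rounding. Our constructions use the relay and play operators of hysteresis theory [4], networks resembling diamond graphs, and a binary-counter schedule as in [12].

### B. Contributions of this paper

All results concern the model of Section II.

- We show that the best accuracy factor with a fixed number $N$ of modes has order $(T/F)^{1/N}$. The lower bound allows arbitrary time dependence of the cost and arbitrary tuning to the remaining life.
- We show that every fixed accuracy factor requires polynomially many modes in $T/F$. We determine the degree of the polynomial up to constants depending only on $p$, over the whole range $\kappa>1$.
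- We construct costs that attain these orders. Their guarantees hold for every plant, including plants with adversarial disturbances.

### C. Outline

Section II defines damage, finite-memory costs, and the associated envelopes. Section III states the main results. Section IV gives the constructions. Section V treats the cost family of [1], and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Fix $p>1$. The symbols $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The horizon $T$ and the remaining fatigue life $F$ satisfy $1\le F\le T$. We write $\Lambda=T/F$.

### A. Load Histories and Fatigue Damage

A *load path* is a 1-Lipschitz map $\sigma$ from a compact time interval to $[0,1]$. Its duration is $\tau(\sigma)$, and $\alpha\beta$ denotes concatenation. A *load history* is a load path on $[0,T]$ with $\sigma(0)=\sigma(T)=0$.

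For $u<v$, let $U_{u,v}(\sigma)$ be the number of upcrossings of $[u,v]$. This is the largest $n$ for which there are times $s_1<t_1<\dots<s_n<t_n$ with $\sigma(s_i)\le u$ and $\sigma(t_i)\ge v$. For $Z=[u,v]$ we also write $U_Z$. The *damage* is
$$
D(\sigma)=\iint_{u<v}U_{u,v}(\sigma)\,d\nu,\qquad d\nu=p(p-1)(v-u)^{p-2}\,du\,dv. \tag{1}
$$
The pairs inside an interval of length $r$ have $\nu$-measure $r^p$. Thus a monotone rise by $r$ has damage $r^p$, and one excursion of full depth uses one unit of life. For a piecewise monotone history, (1) is the Palmgren–Miner sum $\sum_i r_i^p$ over the ranges of its rainflow cycles [3], [4]. The proofs use only (1).

**Lemma 1.** *Damage has the following properties.*

1. *If $\alpha\beta$ stays in an interval of length $r$, then $0\le D(\alpha\beta)-D(\alpha)-D(\beta)\le r^p$. The difference is zero if $\alpha$ ends at load $0$ or if $\beta$ is nonincreasing.*
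2. *The pairs with $v-u\le r$ contribute at most $p\,r^{p-1}\tau(\sigma)$ to (1).*
3. *$\sum_Z|Z|^pU_Z(\sigma)\le CD(\sigma)$, where $Z$ ranges over the dyadic subintervals of $[0,1]$.*
4. *If $\sigma$ starts and ends at its minimum $y$, then*
$$D(\sigma)=p\int_y^1\sum_E\big(\max_E\sigma-u\big)^{p-1}du,$$
*where $E$ ranges over the components of $\{\sigma>u\}$.*

*Proof.* See Appendix A.

### B. Violation Costs with Finite Memory

**Definition 1.** An *$N$-mode monitor* consists of a set of $N$ modes, an initial mode $q_0$, a budget $Q$, and two rules.

- The *update rule* assigns a mode $q\cdot\alpha$ to each mode $q$ and load path $\alpha$. It does not depend on the starting time. It satisfies $q\cdot(\alpha\beta)=(q\cdot\alpha)\cdot\beta$, and $q\cdot\alpha=q$ when $\alpha$ is constant.
- The *cost rule* assigns a cost $J(t,q,\alpha)\in[0,\infty)$ to the path $\alpha$ started at time $t$ in mode $q$. It satisfies
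$$J(t,q,\alpha\beta)=J(t,q,\alpha)+J(t+\tau(\alpha),q\cdot\alpha,\beta).$$

The monitor *accepts* a history $\sigma$ if $J(\sigma):=J(0,q_0,\sigma)\le Q$. For $\kappa\ge1$, it is *$\kappa$-accurate* if every history satisfies
$$
D(\sigma)\le F\ \Longrightarrow\ J(\sigma)\le Q\ \Longrightarrow\ D(\sigma)\le\kappa F. \tag{2}
$$

The whole monitor may be chosen with knowledge of $T$ and $F$. A running cost $\ell(t,\sigma)$ or $\ell(t,\sigma,\dot\sigma)$ is a one-mode monitor. Mode-dependent running costs and charges at switching times are also allowed. As in [1], the accumulated cost does not influence later charges.

### C. Fatigue-Limited Reach-Avoid Set

As in [1], a *landing problem* has dynamics $\dot x=f(x,\mathbf a,\mathbf b)$, a compact admissible set $\mathbb C_1$, a compact nominal set $\mathbb C_2\subseteq\mathbb C_1$, and a compact target $\mathbb T$. The disturbance $\mathbf b$ is generated by a nonanticipative strategy. We add a load map $g:\mathbb C_1\to[0,1]$ that vanishes exactly on $\mathbb C_2$ and is 1-Lipschitz in time along trajectories in $\mathbb C_1$. The normalized distance to $\mathbb C_2$ is an example, in suitable time units.

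**Definition 2.** Let $\mathcal S$ be a set of histories. A state $x\in\mathbb C_2$ belongs to $\mathcal{RA}(\mathcal S)$ if, against every disturbance strategy, some control reaches $\mathbb T\cap\mathbb C_2$ by time $T$ without leaving $\mathbb C_1$, and the resulting load, continued by zero after landing, lies in $\mathcal S$.

We write $\mathcal{RA}^{\rm fat}_F$ when $\mathcal S=\{D\le F\}$, and $\mathcal{RA}^{\mathcal M}$ when $\mathcal S$ is the set accepted by a monitor $\mathcal M$.

**Proposition 1.** *A monitor $\mathcal M$ is $\kappa$-accurate if and only if*
$$
\mathcal{RA}^{\rm fat}_F\subseteq\mathcal{RA}^{\mathcal M}\subseteq\mathcal{RA}^{\rm fat}_{\kappa F} \tag{3}
$$
*for every landing problem. It suffices to test (3) on the plant $\dot x_1=-1$, $\dot x_2=\mathbf a\in[-1,1]$ with $g=x_2$, letting the constraint sets vary.*

*Proof.* See Appendix A.

Thus $\kappa$ is the factor in fatigue life that separates the guaranteed capability of the envelope from its guaranteed safety.

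## III. Dependence of the Envelope Guarantee on Memory

Let $\kappa^\star(N)$ be the infimum of the factors attained by $N$-mode monitors. Let $N^\star(\kappa)$ be the least number of modes of a $\kappa$-accurate monitor. Both depend on $T$ and $F$.

**Theorem 1.** *For all $N\ge1$ and $1\le F\le T$,*
$$
c\,N^{-1}\Lambda^{1/N}\le\kappa^\star(N)\le C\,N^{p}\Lambda^{1/N}. \tag{4}
$$

*Proof.* See Appendix B for the lower bound and Section IV-A for the upper bound.

Theorem 1 answers question *(i)*. A natural design spends one bit on each of several cycle amplitudes, which yields the exponent $1/(1+\log_2N)$. The optimal exponent $1/N$ is much smaller: another amplitude can be covered by adding one mode, without doubling their number.

The lower bound in (4) says nothing once $N$ is of order $\log\Lambda$. It therefore leaves open whether a small memory suffices for a constant factor. The next theorem shows that it does not. Define
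$$
\theta(\kappa)=\begin{cases}(\kappa-1)^{-1/2},&1<\kappa\le2,\\ \kappa^{-1/p},&\kappa>2.\end{cases}
$$

**Theorem 2.** *There are $c,C>0$, depending only on $p$, with the following property. For each $\kappa>1$ there is $\Lambda_0(\kappa,p)$ such that, whenever $F\ge1$ and $\Lambda\ge\Lambda_0$,*
$$
\Lambda^{c\,\theta(\kappa)}\le N^\star(\kappa)\le\Lambda^{C\,\theta(\kappa)}. \tag{5}
$$

*Proof.* Appendix C proves a lower bound with exponent $c\kappa^{-1/p}$ for every $\kappa$. Appendix D proves one with exponent $c(\kappa-1)^{-1/2}$ for $\kappa$ near $1$. Together they give the lower bound in (5). The upper bound is proved in Section IV.

Theorem 2 answers question *(ii)*. The two regimes have different causes. When $\kappa$ is large, the monitor must remember its direction of entry on a fraction of order $\kappa^{-1/p}$ of the load range at every amplitude. When $\kappa=1+\varepsilon$, it must retain on the order of $\varepsilon^{-1/2}$ bits about unfinished cycles at every amplitude.

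## IV. Synthesis of Finite-Memory Violation Costs

### A. Few modes or a large factor

The first monitor moves on a network drawn over the load axis. Each edge lies over an interval of loads. A *strip* is a part of an edge that has been replaced by two parallel lanes with common endpoints. Strips on parallel edges are staggered to keep the number of lanes over each load small.

> **Algorithm 1: Staggered-strip monitor**
>
> **Input:** powers of two $b\ge2$ and $d\ge1$, and an integer $L\ge0$.
>
> **Step 1: Build the network.** Let $\Gamma_0$ be the single edge $[0,1]$. For $j=1,\dots,L$, obtain $\Gamma_j$ as follows. Cut $[0,1]$ into *cells* of length $b^{-j}$, and each cell into $d$ *slots* of length $\omega_j=b^{-j}/d$. For each cell, assign the edges of $\Gamma_{j-1}$ that span it cyclically to its slots. Give each such edge a level-$j$ strip over its assigned slot.
>
> **Step 2: Track the load.** Lift the load successively to $\Gamma_1,\dots,\Gamma_L$. Use the *up lane* of a strip when it was last entered from below, and the *down lane* otherwise.
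>
> **Step 3: Charge.** Charge $\omega_j^p$ whenever the lift to $\Gamma_j$ reaches the top of a level-$j$ strip through its up lane.

The mode is the index of the current point among the points of $\Gamma_L$ over the current load. Here and in Section IV-B, an index that is unused at some load behaves like the first index once the load moves.

**Proposition 2.** *Algorithm 1 needs at most $(d+1)e^{L/d}$ modes, and at most $L+1$ modes if $d\ge L$. With a suitable budget, it is $\kappa$-accurate for*
$$
\kappa=C\big(b^{p-1}d^p+\Lambda\,b^{-L(p-1)}\big). \tag{6}
$$

*Proof.* See Appendix E.

For Theorem 1, take $L=N-1$ and $N\le d<2N$. Let $b$ be the least power of two with $b\ge\max\{2,\Lambda^{1/(N(p-1))}\}$. Then (6) is at most $CN^p\Lambda^{1/N}$.

For Theorem 2, take $b=2$ and $L=\lceil\log_2\Lambda/(p-1)\rceil$. Then (6) is at most $Cd^p$. If $\kappa$ exceeds a constant $\kappa_0(p)$, we may choose $d\ge c\kappa^{1/p}$. For large $\Lambda$, the number of modes is then at most $\Lambda^{C\kappa^{-1/p}}$.

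### B. A factor close to one

The second monitor stores the extreme loads of unfinished cycles. Recent extremes are kept precisely, and older ones are rounded progressively.

**Proposition 3.** *For $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-accurate monitor with $\log N\le C\varepsilon^{-1/2}\log(2\Lambda/\varepsilon)$.*

*Proof.* See Appendix F.

Taking $\varepsilon=\min\{1,\kappa-1\}$ proves the upper bound in (5) for $\kappa\le\kappa_0$.

## V. Application: The Exponential Cost Family

The fixed-wing study in [1] uses $\ell_\lambda=1-e^{-K(\lambda)\sigma}$, where $\sigma$ is the normalized distance to the nominal region. Each choice of $\lambda$ and $Q$ is a one-mode monitor. For costs of this kind the obstruction has an elementary form.

**Proposition 4.** *Let $T\ge2$, and let $\ell(t,\sigma)$ be a bounded Borel running cost. If a budget admits every history with $D\le1$, then it admits a history with $D\ge T/2-2$.*

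*Proof.* Put $\chi(t)=\min\{t,1,T-t\}$. For $Y$ uniform on $[0,1]$, the history $Y\chi$ has damage $Y^p\le1$. Its expected cost is therefore at most $Q$.

Let $z$ be the triangle wave of period $2$ and range $[0,1]$. Let $\varphi$ be uniform on $[0,2]$, and let $\bar t$ be the point of $[1,T-1]$ nearest to $t$. At each time, the history $z(\varphi+\bar t)\chi(t)$ has the same distribution as $Y\chi(t)$. It has the same expected cost, so it is admitted for some $\varphi$. It contains at least $T/2-2$ rises from $0$ to $1$. ∎

For comparison, cycling over the full range at the maximum rate causes damage about $T/2$. Tuning $\lambda$ or adding time dependence therefore gives almost no worst-case protection, if every single excursion is to be admitted. For $F=1$, Theorem 1 shows that two modes reduce the factor from order $T$ to order $\sqrt T$, and three modes reduce it to order $T^{1/3}$. Neither order can be improved.

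## VI. Conclusion

An additive violation budget can enforce a rainflow fatigue limit to any accuracy, but a fixed accuracy requires a number of modes that is polynomial in $T/F$. With a fixed number $N$ of modes, the optimal factor has order $(T/F)^{1/N}$.

These are worst-case statements about costs that observe the load and serve all landing problems. A cost designed for one aircraft and one set of constraints may do better. The dependence on $N$ of the prefactor in (4) and the exact constants in (5) remain open. So does the extension of Theorem 1 to mode updates that depend on time or on the remaining budget.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (1) At most one upcrossing straddles the junction. Hence $U_{u,v}(\alpha\beta)-U_{u,v}(\alpha)-U_{u,v}(\beta)\in\{0,1\}$, and it vanishes unless $[u,v]$ lies in the given interval. If $\alpha$ ends at $0$, a straddling upcrossing can be started at the junction. If $\beta$ is nonincreasing, it can be ended there.

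(2) The count $U_{u,u+s}$ is at most the number of visits to the level $u+s/2$. Its integral over $u$ is therefore at most the total variation, which is at most $\tau(\sigma)$. Integrate against $p(p-1)s^{p-2}ds$ on $(0,r]$.

(3) Consider the pairs with $u$ in the first quarter of $Z$ and $v$ in its last quarter. They have measure $c|Z|^p$ and satisfy $U_{u,v}\ge U_Z$. For distinct dyadic $Z$, these sets are disjoint up to null sets.

(4) For $u\ge y$, the count $U_{u,v}$ is the number of components of $\{\sigma>u\}$ whose maximum is at least $v$. For $u<y$ it is zero. Integrate over $v$. ∎

*Proof of Proposition 1.* The set $\mathcal{RA}(\mathcal S)$ increases with $\mathcal S$, so (2) implies (3).

Conversely, given a history $\sigma$, use the stated plant with
$$\mathbb C_1=\{(T-t,\sigma(t)):0\le t\le T\},\qquad \mathbb C_2=\mathbb C_1\cap\{x_2=0\},\qquad \mathbb T=\{(0,0)\}.$$
The only admissible landing from $(T,0)$ has load $\sigma$. Hence $(T,0)\in\mathcal{RA}(\mathcal S)$ exactly when $\sigma\in\mathcal S$, and (3) implies (2). ∎

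## Appendix B: Proof of the Lower Bound in Theorem 1

Fix a $\kappa$-accurate $N$-mode monitor, and put $\eta=F/T$.

### A. The mode graph

Choose a mesh $h>0$ and an integer $m\ge1$ with $a:=mh\le1/(300N)$. A *node* is a load in $\{0,h,\dots,a\}$ together with a mode. An *edge* is a step of duration $h$ that moves up by $h$, moves down by $h$, or rests, without leaving $[0,a]$. Rests are self-loops. We keep only the nodes reachable from $(0,q_0)$, and we identify a walk with its load path.

A path with no repeated node visits each lattice load at most $N$ times. If it stays in an interval of length $r\ge h$, then
$$
\tau\le2Nr,\qquad D\le Nr^p. \tag{7}
$$

The next lemma removes the time dependence of the cost.

**Lemma 2.** *There are real edge weights $w$ with the following property. Let $\gamma$ be a nonempty closed walk in an interval of length $r$, let $w(\gamma)$ be its total weight, and put $D^+=D(\gamma)+r^p$.*

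*(a) If $D^+\le F/8$ and $D^+\le\eta\tau(\gamma)/2$, then $w(\gamma)\le0$.*

*(b) If $\tau(\gamma)\le T/8$ and $D(\gamma)>4\kappa\eta\tau(\gamma)$, then $w(\gamma)>0$.*

*Proof.* For each node, fix an *entry* that rests at $(0,q_0)$ and then follows a simple path to that node, arriving at time $t_0=2Na$. Put $n=\lceil T/(2h)\rceil$. The *exit* from a node starts at time $t_0+nh$, descends to $0$, and rests until $T$. It fits because $t_0+nh+a\le T$.

Define $w(e)$ as the entry cost of the tail of $e$, plus the costs of $e$ at the $n$ starting times $t_0,t_0+h,\dots,t_0+(n-1)h$, plus the exit cost of the head of $e$, minus $Q$.

For each starting position $s$ on $\gamma$, let $\sigma_s$ enter there, follow $\gamma$ cyclically for $n$ steps, and exit. At any fixed step, the edges used by these histories are exactly the edges of $\gamma$, with multiplicity. Therefore
$$w(\gamma)=\sum_s\big(J(\sigma_s)-Q\big).$$

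In case (a), Lemma 1 and (7) give
$$D(\sigma_s)\le(N+1)a^p+\big(T/\tau(\gamma)+2\big)D^+\le F,$$
so every term is nonpositive. In case (b), $\sigma_s$ contains at least $T/(2\tau(\gamma))-2\ge T/(4\tau(\gamma))$ full copies of $\gamma$. Hence $D(\sigma_s)>\kappa F$, and every term is positive. ∎

For an interval $I$ with lattice endpoints, restrict the graph to the nodes over $I$. An *$I$-class* is a strongly connected component of this restricted graph that no edge of it leaves. An $I$-class has a node over every lattice point of $I$. It contains an $I'$-class for every subinterval $I'$. Distinct $I$-classes are disjoint.

### B. Descent through the amplitudes

Take $h=\eta^{1/(p-1)}$ and $b=\lfloor(300Nh)^{-1/N}\rfloor$. Since $(300N)^{1/N}\le300$,
$$
b+1>\Lambda^{1/(N(p-1))}/300. \tag{8}
$$
If $b<4$, the lower bound in (4) follows from $\kappa\ge1$. Otherwise put $a=b^Nh$.

Begin stage $j=1$ with $I=[0,a]$ and any $I$-class $\mathcal C$. At stage $j$, the interval $I$ has length $b^{N-j+1}h$, and $\mathcal C$ has at most $N-j+1$ nodes over each lattice point. Cut $I$ into $b$ equal intervals $I_1,\dots,I_b$.

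If $\mathcal C$ contains two $I_i$-classes for some $i$, each of them has at most $N-j$ nodes over every point. In that case pass to stage $j+1$ with one of them. This is impossible at stage $N$. Thus at some stage $\mathcal C$ contains exactly one $I_i$-class for each $i$. Let $r\ge h$ be the length of these intervals, and choose a node $z_i$ in each class.

Any $(I_i\cup I_{i+1})$-class in $\mathcal C$ contains both $z_i$ and $z_{i+1}$, by uniqueness. Choose simple paths $P_i:z_i\to z_{i+1}$ and $P_i':z_{i+1}\to z_i$ in it. By (7), the closed walk $P_iP_i'$ has $D^+\le4N(2r)^p\le F/8$ and duration at most $8Nr$. Since $r^{p-1}\ge\eta$, we can add rests to bring its duration between $8N(2r)^p/\eta$ and twice that number. By Lemma 2(a), the padded walk has nonpositive weight.

Now form
$$\gamma=P_1\cdots P_{b-1}P'_{b-1}\cdots P'_1,$$
including all the added rests. It uses the same edges as the padded walks together, so $w(\gamma)\le0$. Moreover,
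$$\tau(\gamma)\le16Nb(2r)^p/\eta\le32NaT\le T/8.$$
The walk rises by at least $(b-2)r\ge br/2$. Lemma 2(b) therefore forces
$$(br/2)^p\le D(\gamma)\le4\kappa\eta\tau(\gamma)\le64\kappa Nb(2r)^p.$$
Hence $\kappa\ge cb^{p-1}/N$, and (8) completes the proof. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2, General Factor

We keep the mode graph of Appendix B. The argument there loses a factor $N$, because connecting two nodes may cause much damage. We now count only nodes that can be reached cheaply, in a sense defined below.

### A. A weight comparable to damage

**Lemma 3.** *Suppose $h^{p-1}=32\kappa\eta$ and $a=mh\le1/(20000\kappa N)$. Let $\mathcal C$ be a $[0,a]$-class, and put $K=100\kappa$. There are edge weights $W$ and a finite number $C_0$, which may depend on the monitor, such that every walk $\gamma$ in $\mathcal C$ without rests satisfies*
$$
D(\gamma)-C_0\le W(\gamma)\le KD(\gamma)+C_0. \tag{9}
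$$

*Proof.* Fix a node $o\in\mathcal C$ over load $0$. Let $-w_0$ be the weight of its rest. Lemma 2(a) gives $w_0\ge0$.

First let $\gamma$ be a nonempty closed walk at $o$ without rests, with $D=D(\gamma)\le F/16$. Such walks exist by (7). Half of its edges go up, so $D\ge16\kappa\eta\tau(\gamma)$. It starts at its minimum, so we may take $D^+\le2D$.

Adding $\lceil4D/(\eta h)\rceil\le5D/(\eta h)$ rests makes Lemma 2(a) applicable. Adding instead $\lceil D/(8\kappa\eta h)\rceil$ rests gives a duration of at most $7D/(32\kappa\eta)$, which makes Lemma 2(b) applicable. Therefore
$$\frac{w_0D}{8\kappa\eta h}<w(\gamma)\le\frac{5w_0D}{\eta h}.$$
In particular $w_0>0$. For these closed walks, $W_0=8\kappa\eta h\,w/w_0$ satisfies
$$
D(\gamma)\le W_0(\gamma)\le40\kappa D(\gamma). \tag{10}
$$

Now let $\gamma$ be any walk without rests. Fix simple paths $\alpha_z:o\to z$ and $\beta_z:z\to o$ for each $z\in\mathcal C$. Cut $\gamma$ greedily into $n$ pieces with damage in $[F/32,F/32+2a]$ and one remainder with smaller damage. Then $n\le32D(\gamma)$, and the damages of all pieces sum to a number in $[D(\gamma)-na,D(\gamma)]$.

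Close each piece through $o$ using the fixed paths. This adds at most $4Na$ to its damage, so (10) applies. It also applies to the extra loop $\alpha_z\beta_z$ introduced at each cut, whose weight thus lies in $[0,160\kappa Na]$. Summing and removing these loops gives
$$D(\gamma)-161\kappa Nan-O(1)\le W_0(\gamma)\le40\kappa\big(D(\gamma)+4Nan\big)+O(1),$$
where $O(1)$ is independent of $\gamma$. By the bounds on $a$ and $n$, the weight $W=2W_0$ satisfies (9). ∎

### B. Counting nodes

**Lemma 4.** *In the setting of Lemma 3, $N\ge\frac34m^{\xi}$ with $\xi=cK^{-1/p}$.*

*Proof.* All walks in this proof lie in $\mathcal C$ and have no rests. Rescale loads by $1/h$, and $D$ and $W$ by $h^{-p}$. An *interval* is now a set of consecutive integers in $\{0,\dots,m\}$, and $|I|$ is its cardinality. A *ramp* is a monotone walk, possibly empty.

Take the constant in $\xi$ small enough that $\xi\le10^{-3}$ and that $\zeta=\xi^{p/(p-1)}$ satisfies $\zeta^\xi\ge3/4$. One further restriction is imposed at the end.

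For nodes $y,z$ over $I$, define
$$e_I(y,z)=\inf(W-D),\qquad f_I(y,z)=\inf(KD-W),\qquad\rho_I=e_I+f_I.$$
Both infima are over walks from $y$ to $z$ within $I$. They are bounded below by (9), and equal $+\infty$ if no such walk exists. Enlarging $I$ can only decrease $\rho_I$. If a ramp leads from $y$ to $z$, then $\rho_I(y,z)\le K|I|^p$. By Lemma 1,
$$
\rho_I(y,z')\le\rho_I(y,z)+\rho_I(z,z')+K|I|^p. \tag{11}
$$

Let $B_I(y)=\{z:\rho_I(y,z)\le10K|I|^p\}$. Ramps show that $|B_I(y)|\ge|I|$. Choose $(I,o)$ to minimize $|B_I(o)|/|I|^{1+\xi}$. Call the minimum $\mu$, and put $r=|I|$ and $B=B_I(o)$.

It suffices to show that $r<1/\zeta$. Indeed, this gives $\mu\ge r^{-\xi}\ge3/4$, while the full interval gives $N(m+1)\ge\mu(m+1)^{1+\xi}$. Suppose, then, that $r\ge1/\zeta$.

*Step 1: Minimality spreads $B$ almost evenly.* Let $S\subseteq I$ be an interval with $|S|\le r/10$, and let $y$ lie over $S$. By (11),
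$$
z\in B_S(y)\ \Longrightarrow\ \rho_I(o,z)\le\rho_I(o,y)+2Kr^p. \tag{12}
$$
Let $n(S)$ be the number of nodes of $B$ over $S$, and put $\bar n=|B|/r=\mu r^\xi$. Taking $y$ at the end of a ramp from $o$ gives
$$
n(S)\ge\mu|S|^{1+\xi}=\bar n\,r\,(|S|/r)^{1+\xi}. \tag{13}
$$

Call an interval $S\subseteq I$ *crowded* if $n(S)\ge\frac32\bar n|S|$. Consider $k$ disjoint crowded intervals of total size $\lambda r$. Their complement splits into at most $k+20$ intervals of size at most $r/10$. Let $t_i$ be their sizes divided by $r$. We have $t_i^{1+\xi}\ge t_i-\xi t_i\ln(1/t_i)$ and $\sum_it_i\ln(1/t_i)\le\ln(k+21)$. Counting $B$ with (13) gives
$$1\ge\tfrac32\lambda+(1-\lambda)-\xi\ln(k+21),$$
and hence
$$
\lambda\le2\xi\ln(k+21). \tag{14}
$$

*Step 2: A tiling by uncrowded intervals.* Put $s_0=\lceil\zeta r\rceil\le2\zeta r$. Starting at the left end of $I$, lay consecutive tiles $S_1,\dots,S_l$ until they cover at least $r/2$ points. Each tile is the shortest uncrowded interval of size at least $s_0$ that begins at the first free point. By (14) with $k=1$, it exists and has size at most $8\xi r\le r/100$.

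The tiles of size $s_0$ contribute at most $rs_0^{p-1}\le C\xi^pr^p$ to $\sum_i|S_i|^p$. Every longer tile becomes crowded when its last point is removed. By (14), the $k$th largest of these has size at most $4\xi r\ln(k+21)/k$. Since $p>1$, the windows $V_i=S_i\cup S_{i+1}$ satisfy
$$
\sum_{i<l}|V_i|^p\le C\xi^pr^p. \tag{15}
$$

*Step 3: Nodes from which the additive error is local.* From now on, consider only nodes reachable from $o$ within $I$. Put $\psi(z)=e_I(o,z)$. Replace the weight of each walk $y\to z$ by $W+\psi(y)-\psi(z)$. This leaves every $\rho$ unchanged, and (9) still holds with another $C_0$. Superadditivity of $D$ now gives
$$
W(\gamma)\ge D(\gamma)\ \text{ for all walks in }I,\qquad e_I(o,z)=0. \tag{16}
$$

Fix a window $V=V_i$. For a walk $\gamma$ in $I$ from $o$ to a node over $V$, let $\gamma^\uparrow$ be $\gamma$ followed by the ramp to the top of $V$. Every continuation $\delta$ within $V$ satisfies
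$$
D((\gamma\delta)^\uparrow)\le D(\gamma^\uparrow)+D(\delta)+2|V|^p. \tag{17}
$$
To see this, consider each pair $(u,v)$. If it lies within the range of $V$, the junction and the final ramp each add at most one upcrossing. If $v>\max V$, none is completed after $\gamma$. If $u<\min V$ and $v\le\max V$, only a pending upcrossing can be completed, and $\gamma^\uparrow$ completes it too.

The functional $\Phi(\gamma)=KD(\gamma^\uparrow)-W(\gamma)$ is bounded below. Choose a walk within $K|V|^p$ of its infimum, and call its last node $y_i$. The ramp from $o$ to the top of $V$ has $\Phi\le Kr^p$, so (16) gives $\rho_I(o,y_i)\le2Kr^p$. Near-minimality and (17) give
$$
W(\delta)\le KD(\delta)+3K|V_i|^p \tag{18}
$$
for every walk $\delta$ from $y_i$ within $V_i$.

*Step 4: Linking the windows.* We construct nodes $z_i$ over $S_i$, for $i<l$, with $\rho_I(o,z_i)\le6Kr^p$. Let $y_i'$ be the end of a ramp from $y_i$ into $S_i$. Then $\rho_I(o,y_i')\le4Kr^p$. Set $z_1=y_1'$.

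For $i\ge2$, let $y_i''$ be the end of a ramp from $z_{i-1}$ into $S_i$. Then $\rho_I(o,y_i'')\le8Kr^p$. By (12), both $B_{S_i}(y_i')$ and $B_{S_i}(y_i'')$ lie in $B$. Each has at least $\mu|S_i|^{1+\xi}\ge\frac34\bar n|S_i|$ nodes. Since $S_i$ is uncrowded, they share a node $z_i$. The bound on $\rho_I(o,z_i)$ follows from (12).

For $i\le l-2$, inequality (11) gives
$$\rho_{V_i}(y_i,z_i)+\rho_{V_i}(z_i,z_{i+1})\le24K|V_i|^p.$$
By (16), $e_{V_i}(y_i,z_i)\ge0$. By (18) and Lemma 1,
$$f_{V_i}(y_i,z_i)+f_{V_i}(z_i,z_{i+1})\ge-4K|V_i|^p.$$
Thus $e_{V_i}(z_i,z_{i+1})\le28K|V_i|^p$. Choose a walk $P_i:z_i\to z_{i+1}$ in $V_i$ with $W(P_i)\le D(P_i)+29K|V_i|^p$.

The walk $P=P_1\cdots P_{l-2}$ rises by at least $2r/5$. The pairs inside this rise with $v-u>r/50$ are upcrossed by $P$ and by none of the $P_i$. They have measure at least $cr^p$. Hence, by (15) and (16),
$$cr^p+\sum_iD(P_i)\le D(P)\le W(P)\le\sum_iD(P_i)+CK\xi^pr^p.$$
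The constants here do not depend on $\xi$. This is a contradiction once the constant in $\xi=cK^{-1/p}$ is small enough. ∎

To finish, take $h=(32\kappa/\Lambda)^{1/(p-1)}$ and $m=\lfloor1/(20000\kappa Nh)\rfloor$. If $N\le\Lambda^{1/(3(p-1))}$ and $\Lambda$ is large, then $m\ge\Lambda^{1/(2(p-1))}$ and Lemma 4 applies. In either case, $N\ge\Lambda^{\xi/(3(p-1))}$ for large $\Lambda$. This has the form $\Lambda^{c\kappa^{-1/p}}$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2, Factor Close to One

Fix a $(1+\varepsilon)$-accurate monitor. Integers $k,L\ge1$ and a height $a\le1$ will be chosen at the end. Entropies are measured in bits.

### A. A family of histories

For $0\le j<L$, put $r_j=3^{-j}a$ and $G_j=2^{\lfloor jp\log_23\rfloor}$. Then $a^p/2<G_jr_j^p\le a^p$.

A *gadget* of depth $j$ with base $y$ uses $r=r_j$ and the levels
$$m_i=y+\frac{ir}{3k}\quad(0\le i\le k),\qquad M_i(\beta)=y+r-\frac{(2i-\beta)r}{6k}\quad(1\le i\le k,\ \beta\in\{0,1\}).$$
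It has three parts, in this order:

1. For $i=1,\dots,k$, an *opening piece* $m_{i-1}\to M_i(\beta_i)\to m_i$.
2. If $j<L-1$, a sequence of $G_{j+1}/G_j$ gadgets of depth $j+1$ with base $m_k$.
3. For $i=k,\dots,1$, a *closing piece* $m_i\to M_i(\beta_i')\to m_{i-1}$.

Each piece moves at unit speed and then rests, so that it lasts exactly $2r$. A *block* is a gadget of depth $0$ with base $0$. It contains $G_j$ gadgets of depth $j$. It is specified by a word with one bit per piece, and the starting times of its pieces do not depend on the word. The word is *matched* if $\beta_i=\beta_i'$ in every gadget.

Apply Lemma 1(4). For $m_{i-1}<u<m_i$, the two peaks with index $i$ lie in one component, whose maximum is the higher of them. For $u>m_i$, each peak above $u$ with index $i$ has its own component. The damage of a gadget is therefore that of its inner gadgets plus
$$\sum_{i=1}^k\Big[(M_i(\beta_i)-m_i)^p+(M_i(\beta_i')-m_i)^p+\max\{\phi_i(\beta_i),\phi_i(\beta_i')\}\Big],$$
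where $\phi_i(\beta)=p\int_{m_{i-1}}^{m_i}(M_i(\beta)-u)^{p-1}du$.

All differences $M_i(\beta)-u$ in this integral lie in $[r/3,r]$, so $\phi_i(1)-\phi_i(0)\ge cr^p/k^2$. Write each maximum as the average plus half the absolute difference. The damage of a block is then a sum of functions of single bits, plus a penalty of at least $cr_j^p/k^2$ for each mismatched pair at depth $j$.

With $A=kLa^p$, every block satisfies
$$
cA\le D\le3A,\qquad\tau\le4kLa\,3^{L(p-1)}. \tag{19}
$$

### B. Two distributions with the same expected cost

Suppose $\log_2N\le kL/4$. Fix the time and the mode at which a block starts. Some final mode is reached by at least a fraction $1/N$ of the matched words. Let $X$ be uniform on these words, and let $q_i$ be the mode before piece $i$.

Generate another word $\tilde X$ by running the monitor and, in mode $q$ before piece $i$, drawing the bit from the law of $X_i$ given $q_i=q$. By induction, the pair (mode, bit) has the same law for $X$ and $\tilde X$ at every piece. The two words therefore have the same expected cost, the same single-bit laws, and the same final mode.

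The closing bits of $X$ are determined by earlier bits. The chain rule gives
$$\sum_{i\text{ opening}}\big(1-H(X_i\mid X_{<i})\big)\le\log_2N,$$
and each term is nonnegative. Also,
$$H(\tilde X_i\mid\tilde X_{<i})=H(X_i\mid q_i)\ge H(X_i\mid X_{<i}).$$

Fix a gadget of depth $L-1$. Let $S$ index the $kL$ opening bits of this gadget and of those containing it. Let $S'$ index their closing partners. The last two displays give $H(\tilde X_S)\ge kL-\log_2N$.

Given the mode at the middle of the fixed gadget, $\tilde X_S$ and $\tilde X_{S'}$ are independent. Their mutual information is thus at most $\log_2N$, and
$$H(\tilde X_S\mid\tilde X_{S'})\ge kL/2.$$
The left side is at most the sum of the entropies of the $kL$ mismatch indicators. The binary entropy function is concave and is less than $1/2$ on $[0,1/10]$. Hence the expected number of these mismatches is at least $kL/10$.

Average over the deepest gadgets. A pair at depth $j$ receives weight $1/G_j\le2r_j^p/a^p$. We obtain a constant $c_1=c_1(p)>0$ such that
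$$
\mathbb E D(\tilde X)\ge\mathbb E D(X)+c_1A/k^2. \tag{20}
$$

### C. Selecting two histories

For $\varepsilon\le\min\{1,c_1/12\}$, choose
$$k=\Big\lfloor\sqrt{c_1/(12\varepsilon)}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_3\Lambda}{2(p-1)}\Big\rfloor,$$
and choose $a$ so that $A=\varepsilon/12$.

Concatenate blocks from time $0$ and mode $q_0$. Construct $X$ and $\tilde X$ for each block from the final mode of the preceding one. Stop when $\bar D=\sum\mathbb ED(X)$ first exceeds $F-6A$. Then $\bar D\le F-3A$, and the number $R$ of blocks satisfies $F/(6A)\le R\le F/(cA)$. By (19), their total duration is at most $CF\sqrt\Lambda\,a^{1-p}$, which is less than $T$ for large $\Lambda$. Let $\bar J$ be the common total expected cost of the blocks.

Damage adds exactly over blocks. Cost also adds, whatever words are selected from the supports, because the modes between blocks are fixed.

Choose one probability vector on the support of each $X$, so as to minimize total expected damage subject to total expected cost at least $\bar J$. Besides nonnegativity, this linear program has $R+1$ constraints. A basic optimal solution therefore randomizes at most one block. In that block, select the costlier word. The result has cost at least $\bar J$ and damage at most $\bar D+3A\le F$.

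Apply the same argument to the supports of the $\tilde X$, now maximizing damage subject to cost at most $\bar J$ and selecting the cheaper word. By (20), the result has cost at most $\bar J$ and damage at least
$$\bar D+Rc_1A/k^2-3A\ge F-9A+2\varepsilon F>(1+\varepsilon)F.$$

Extend both paths by resting until $T$, which adds the same cost to each. The first history must be accepted, so the second is accepted too. This contradicts (2). Hence
$$\log_2N>kL/4\ge c\,\varepsilon^{-1/2}\log\Lambda.\qquad∎$$

## Appendix E: Proof of Proposition 2

Let $N_j$ be the largest number of points of $\Gamma_j$ over one load. The cyclic assignment gives $N_j\le N_{j-1}+\lceil N_{j-1}/d\rceil$, with $N_0=1$. If $d\ge L$, then $N_L\le L+1$. In general $N_j+d\le(1+1/d)(N_{j-1}+d)$, which gives the other bound.

Each charge corresponds to a separate upcrossing of its slot, and slots of different levels have different lengths. By Lemma 1(3), $J\le C_1D$ for some $C_1=C_1(p)$. Take $Q=C_1F$.

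For the reverse bound, let $U_j$ be the total number of upcrossings of the level-$j$ cells. Each upcrossing of such a cell $Z$ contains a *passage* from its bottom to its top through its interior. We claim that the passage traverses a strip of some level $i\le j$ and incurs its charge.

The passage lies in one edge of $\Gamma_0$. Suppose its lift lies in one edge of $\Gamma_{i-1}$. Every slot is dyadic, so it lies in $Z$, contains $Z$, or misses the interior of $Z$. If this edge receives a strip inside $Z$ at stage $i$, the passage traverses that strip. Otherwise its lift lies in one edge of $\Gamma_i$. The first case occurs at stage $j$ at the latest, which proves the claim.

Passages of the same level have disjoint interiors in time. A charge of level $i$ is thus used by at most one passage of each level $j\ge i$. Since $\sum_{j\ge i}\omega_j^p\le2\omega_i^p$,
$$\sum_{j=1}^L\omega_j^pU_j\le2J.$$

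If $2b^{-j}<v-u\le2b^{1-j}$, then $[u,v]$ contains the level-$j$ cell immediately above the cell containing $u$. These pairs contribute at most
$$p(2b^{1-j})^{p-1}b^{-j}U_j=p\,2^{p-1}b^{p-1}d^p\omega_j^pU_j$$
to (1). Lemma 1(2) covers the pairs with $v-u\le2b^{-L}$. Hence
$$D\le C\big(b^{p-1}d^pJ+b^{-L(p-1)}T\big),$$
which gives (6). ∎

## Appendix F: Proof of Proposition 3

Let $k=2^n\ge8$. We build one monitor for each band $r/2<v-u\le r$, where $r=1,\frac12,\dots,2^{1-L}$, and add their costs.

### A. Exact recursion for one band

An *epoch* ends when the load reaches a point of $(r/8)\mathbb Z$ other than the last one visited. Let $m_e$, $M_e$, and $g_e$ be the minimum, maximum, and final load of epoch $e$. Since $M_e-m_e\le r/4$, no epoch crosses a pair of the band.

Fix $s=v-u\in(r/2,r]$. Call $u$ *armed* if the load has been at most $u$ and has not reached $u+s$ since. After epoch $e$, the armed values form an upper half-line. Its endpoint satisfies
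$$
z_e(s)=\min\{m_e,\max\{z_{e-1}(s),M_e-s\}\},\qquad z_0(s)=0. \tag{21}
$$
The values of $u$ for which epoch $e$ completes an upcrossing have measure
$$
(M_e-s-z_{e-1}(s))_+. \tag{22}
$$
Summing (22) over $e$ and integrating against $p(p-1)s^{p-2}ds$ gives the damage of the band. A final unfinished epoch stays below $r/8$ and completes no upcrossing in the band.

### B. Rounded recursion

Put $\delta_i=4^ir/k^3$ for $0\le i\le n$. These meshes give nested grids, all containing $(r/8)\mathbb Z$. The monitor stores a finite set $\mathcal P$ of pairs, initially $\{(0,0)\}$, which represents
$$\tilde z(s)=\min_{(x,y)\in\mathcal P}\max\{x,y-s\}.$$
At the end of epoch $e$, it performs three operations.

1. It rounds $m_e$ and $M_e$ down to $\tilde m,\tilde M\in\delta_0\mathbb Z$. It charges the weighted integral of (22), computed with $\tilde M$ and $\tilde z$.
2. It replaces each $(x,y)$ by $(x,\max\{y,\tilde M\})$ and adds $(\tilde m,\tilde M)$. This applies (21) with the rounded extremes.
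3. It rounds all coordinates down to $\delta_i\mathbb Z$, where $i\le n$ is largest with $2^i\mid e$.

Fix $s$, and compare two runs of (21)–(22) with the same extremes. In one epoch, the absolute difference of their charges plus the new distance between their endpoints is at most the old distance. Rounding the extremes changes the charge and the new endpoint by at most $\delta_0$ each. Operation 3 moves the endpoint by at most $\delta_i$. Over $E$ epochs, the total error in (22) is therefore at most
$$2E\delta_0+\sum_{i=0}^nE\,2^{-i}\delta_i\le3Er/k^2.$$
After integration, the error for the band is at most $3pEr^p/k^2$.

At least half of the epochs go up, and each of these upcrosses a dyadic interval of length $r/8$. Summing over the bands and using Lemma 1(2) and (3), we obtain
$$
|J-D|\le CD/k^2+p\,2^{-L(p-1)}T. \tag{23}
$$

### C. Number of modes

After epoch $e$, all second coordinates are at least $g_e$, and $\tilde z\le g_e$ on $(r/2,r]$. We may therefore simplify $\mathcal P$ without changing $\tilde z$. Delete the pairs with $x>g_e$ or $y>g_e+r$. Raise any $x<g_e-r$ to $g_e-r$. Then keep only the coordinatewise minimal pairs.

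What remains is an antichain in $[g_e-r,g_e+r]^2$. It is determined by its set of first coordinates and its set of second coordinates.

Each of these sets lies in $\delta_0\mathbb Z$. For $1\le i\le n$, it has at most $2^i$ elements outside $\delta_i\mathbb Z$. Indeed, an epoch creates at most one such element, rounding does not increase their number, and all are removed every $2^i$ epochs.

Each set thus consists of a subset of the $2k+1$ points of $\delta_n\mathbb Z$ in the window and, for each $i\ge1$, at most $2^i$ points of $\delta_{i-1}\mathbb Z$. The latter grid has at most $9k^3/4^i$ points in the window. The binary logarithm of the number of possibilities is at most
$$2k+1+\sum_{i=1}^n2^i\log_2\!\big(27(k/2^i)^3\big)\le Ck.$$

The mode for the band records $\mathcal P$ relative to $g_e$, the epoch number modulo $k$, and the rounded running extremes. It also records $g_e$, which has at most two possible values given the current load. This requires at most $2^{Ck}$ modes. The updates are time-invariant and do nothing while the load is constant. All bands together need at most $2^{CkL}$ modes.

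Finally, choose $k\le C\varepsilon^{-1/2}$ and $L\le C\log(2\Lambda/\varepsilon)$ so that the right side of (23) is at most $\varepsilon(D+F)/10$. The budget $Q=(1+\varepsilon/5)F$ then satisfies (2) with $\kappa=1+\varepsilon$. ∎
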